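# The Limits of Closest Fair Clustering: One, Two and Three Protected Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

The *closest fair clustering* problem asks for the smallest change to a given clustering after which every cluster represents every protected group proportionally. Chakraborty, Chatterjee, Das and Nguyen [AAAI'26] gave $\mathrm{poly}(k)$-approximations for $k$ disjoint groups and proved that exact optimization is NP-hard. They asked whether these factors can be improved, and whether other fairness criteria admit similar guarantees.

We determine how far such guarantees go when clusters must be fair for each of $d$ protected attributes. For one attribute, which is their setting, a constant factor is attainable, but the problem is APX-hard already with logarithmically many equal groups. For two attributes the right factor is essentially linear: we give a $32k$-approximation and show that $k^{1-\varepsilon}$ is NP-hard. For three attributes no $\mathrm{poly}(k)$ factor is possible unless $\mathrm P=\mathrm{NP}$. With equal groups, the best polynomial-time factor is then $2^{\Theta(k)}$ under the Exponential Time Hypothesis. The same three regimes hold for fair correlation clustering and fair consensus clustering.

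## 1 Introduction

A clustering computed without regard to protected attributes may concentrate a demographic group in a few clusters. Chierichetti et al. (2017) proposed to prevent this by requiring every cluster to mirror the population. When a clustering is already in use, it is natural to repair it with as little change as possible. Chakraborty et al. (2025) formalized this as *closest fair clustering* and gave constant-factor approximations for two groups.

Chakraborty et al. (2026a) treated $k$ disjoint groups. They obtained the factor $O(k^{3.81})$ for arbitrary proportions and $O(k^{1.6}\log^{2.81}k)$ for equal proportions, and transferred both to correlation and consensus clustering. Their lower bound is NP-hardness of exact optimization for $k\ge3$, which leaves room for an approximation scheme.

Their motivation is data with several protected attributes, such as age, ethnicity and gender. Disjoint groups model this by making each combination of values a group. That requirement can be very strong: if some combination occurs only once, the only fair clustering consists of a single cluster. The natural alternative is to ask for proportionality in each attribute separately. Groups of different attributes then overlap, a case that Chatterjee (2026, Section 7.3) lists among the open problems. We study this model, which for one attribute is exactly the original problem.

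### 1.1 Our Contribution

Let $n$ be the number of points and $k$ the maximum number of groups in an attribute. The table lists approximation factors, for polynomial time unless stated otherwise. All lower bounds hold with groups of equal size.

| Attributes | Achievable | Impossible unless P = NP | Impossible under ETH |
|---|---|---|---|
| $1$ | $32$ | $1+\varepsilon_0$, with $k=O(\log n)$ | $1+\varepsilon_0$ in time $2^{2^{o(k)}}n^{O(1)}$ |
| $2$ | $32k$ | $k^{1-\varepsilon}$ | $o(k/\log^2k)$ |
| fixed $d\ge3$ | $2^{O(k)}$, for equal groups | $k^{O(1)}$ | $2^{o(k)}$ |

**Lower Bounds.** These are our main results. To our knowledge, no hardness of approximation was known for closest fair clustering.

- With one attribute, the factors of Chakraborty et al. (2026a) cannot be improved to an approximation scheme. Any such scheme needs time doubly exponential in $k$ (Theorem 3).
- With two attributes, an almost linear loss is unavoidable, even if there are three input clusters and every group has three points (Theorem 4).
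- With three attributes, an exponential loss is unavoidable, even with two input clusters (Theorem 5).

**Matching Algorithms.** Theorems 1 and 2 show that these bounds have the right order of growth. For two attributes and arbitrary proportions, our factor is $32$ times the number of groups of the *coarser* attribute. The constant for one attribute is a special case. Our algorithms run in polynomial time, whereas the earlier ones run in near-linear time.

**Applications.** The lower bounds carry over to fair correlation clustering and fair consensus clustering, and so do the upper bounds up to constant factors (Theorem 6).

### 1.2 Related Works

Correlation clustering and consensus clustering are APX-hard without fairness (Charikar et al. 2005; Bonizzoni et al. 2008). This says nothing about closest fair clustering, whose unconstrained version is trivial. Chakraborty et al. (2026b) reduce fair consensus clustering to the closest fair problem under any constraint, including overlapping groups.

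For metric objectives, Bera et al. (2019) handle overlapping groups by allowing additive violations. Bandyapadhyay et al. (2024) prove $n^{1-\varepsilon}$-hardness of pairwise fair $k$-median with overlapping groups. As in our Theorem 5, their NO instances admit only the trivial clustering. Proportionality in several attributes also arises in committee selection (Lang and Skowron 2015). In apportionment, two and three dimensions are known to behave differently (Balinski and Demange 1989; Cembrano et al. 2022).

We use several classical ideas.

- The exchange in Section 4 is a weighted form of the alternating-path argument for balanced bipartite edge colorings (de Werra 1971).
- Section 5 combines error-correcting codes with the actual and dummy items of the reduction to 4-Partition (Garey and Johnson 1979). Bansal et al. (2016) prove a doubly exponential bound of similar form for vector scheduling.
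- Lemma 6 is essentially Fiala's (2003) hardness of edge precoloring extension. We prove it in order to have explicit size bounds.
- Section 7 uses the rings and rotated copies familiar from 3-dimensional matching (Garey and Johnson 1979; Kann 1991). That three-way tables can encode linear systems goes back to De Loera and Onn (2006).

## 2 Preliminaries

Let $V$ be a set of $n$ points. An *attribute* is a partition of $V$ into nonempty *groups*, also called colors. An instance has $d$ attributes with at most $k$ groups each. It is *equi-proportion* if every attribute has exactly $k$ groups of size $n/k$.

**Definition 1 (Fair Clustering).** A set $S\subseteq V$ is *fair* if $|S\cap c|=|S|\,|c|/n$ for every group $c$ of every attribute. A clustering is fair if all its clusters are fair.

The sets $\emptyset$ and $V$ are fair, as are complements and disjoint unions of fair sets. In an equi-proportion instance, a set is fair exactly when it meets all groups equally often. Its size is then a multiple of $k$.

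**Definition 2 (Closest Fair Clustering).** Let $\mathrm{dist}(\mathcal D,\mathcal F)$ count the pairs of points that share a cluster in exactly one of $\mathcal D$ and $\mathcal F$. For an input clustering $\mathcal D$, let $\mathrm{opt}$ be its minimum distance to a fair clustering. A fair clustering $\mathcal F$ is *$\gamma$-close* if $\mathrm{dist}(\mathcal D,\mathcal F)\le\gamma\cdot\mathrm{opt}$.

Moving $s$ points yields a clustering at distance at most $sn$. Writing $\mathcal D(x)$ for the cluster containing $x$, and counting each pair from both ends, we have

$$2\,\mathrm{dist}(\mathcal D,\mathcal F)=\sum_{x\in V}|\mathcal D(x)\,\triangle\,\mathcal F(x)|.\tag{1}$$

If the unfair input clusters hold $u$ points, then $\mathrm{opt}\ge u/2$ by (1), and merging them all costs at most $u^2/2$. So the factor $n$ is always attainable.

**Hard problems.** A *monotone formula* is a list of $m$ clauses, each a triple of unnegated variables. Every variable occurs in some clause. NAE-SAT asks for an assignment under which every clause contains both values. 1-in-3-SAT asks for one under which every clause has exactly one true entry.

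Both problems are NP-complete by linear-size reductions from 3-SAT (Schaefer 1978). Hence, under the Exponential Time Hypothesis (ETH), there is $\delta_0>0$ such that neither is solvable in time $O(2^{\delta_0m})$ (Impagliazzo et al. 2001).

## 3 Approximate Closest Fair Clustering for Equi-Proportion Attributes

**Theorem 1.** *Let $\Gamma=k^{d+1}d^{dk/2}$. For equi-proportion instances, a $5\Gamma$-close fair clustering can be computed in polynomial time. For fixed $d$ this factor is $2^{O(k)}$.*

**Lemma 1.** *In polynomial time one can*

1. *partition any fair set into fair sets of size at most $\Gamma$;*
2. *find in any set a fair subset that is at most $\Gamma$ points smaller than a largest one.*

*Proof.* The *type* of a point is the tuple of its $d$ groups. Let $x(S)$ count the points of each type in $S$. Let $A$ be the incidence matrix of groups versus occurring types. It has $dk$ rows and $d$ ones in each column. A set $S$ is fair exactly when $x(S)$ lies in the cone $C=\{x\ge0: Ax\in\mathbb R\mathbf 1\}$.

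Let $v$ be a vertex of the polytope $\{x\ge0:Ax=\mathbf 1\}$. Then $\|v\|_1=k$, and the nonzero entries of $v$ solve $Bv=\mathbf 1$ for a nonsingular square submatrix $B$ of $A$. Hadamard's inequality gives $|\det B|\le d^{dk/2}$. Thus $g=|\det B|\,v$ is an integer vector of $C$ with $\|g\|_1\le kd^{dk/2}$.

Given a nonzero rational $x\in C$, linear programming finds such a $g$ whose support is contained in that of $x$. Subtract the largest multiple of $g$ that keeps $x$ nonnegative, and repeat. The support shrinks each time, so in polynomial time we obtain $x=\sum_j\lambda_jg_j$ with at most $\min(n,k^d)$ terms. The vector $x'=\sum_j\lfloor\lambda_j\rfloor g_j$ is integral and lies in $C$. Moreover $x-x'\in C$ and $\|x-x'\|_1\le\Gamma$.

For part 1, take $x=x(S)$. The pieces are $\lfloor\lambda_j\rfloor$ copies of each $g_j$, together with $x-x'$. For part 2, let $x$ maximize $\|x\|_1$ subject to $x\in C$ and $x\le x(S)$, and return a subset with type counts $x'$. ∎

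**Algorithm `fair-core`.**

1. For each input cluster $D_i$, put $K_i=D_i$ if $D_i$ is fair. Otherwise obtain $K_i\subseteq D_i$ from Lemma 1(2).
2. Partition the fair set $V\setminus\bigcup_iK_i$ using Lemma 1(1).
3. Output these pieces and the nonempty $K_i$.

*Proof of Theorem 1.* All sums below range over the unfair $D_i$. Let $r_i=|D_i\setminus K_i|$, and let $\Delta_i\ge1$ be the minimum of $|D_i\triangle F|$ over fair sets $F$. By (1), $\sum_i|D_i|\Delta_i\le2\,\mathrm{opt}$.

Partition a minimizing $F$ using Lemma 1(1), and discard the pieces not contained in $D_i$. What remains is a fair subset of $D_i$ that misses at most $|D_i\setminus F|+\Gamma|F\setminus D_i|\le\Gamma\Delta_i$ points. Hence $r_i\le\Gamma\Delta_i+\Gamma\le2\Gamma\Delta_i$.

The algorithm separates at most $\sum_ir_i|D_i|$ pairs and joins at most $\frac\Gamma2\sum_ir_i$ pairs. Since $r_i\le|D_i|\le|D_i|\Delta_i$, the total is at most $\frac52\Gamma\sum_i|D_i|\Delta_i\le5\Gamma\cdot\mathrm{opt}$. ∎

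## 4 Approximate Closest Fair Clustering for Two Arbitrary-Proportion Attributes

**Theorem 2.** *For two attributes with $k_1$ and $k_2$ groups of arbitrary sizes, a $32\kappa$-close fair clustering can be computed in polynomial time, where $\kappa=\min(k_1,k_2)$.*

Taking $\{V\}$ as the second attribute gives the factor $32$ for one attribute.

**Overview of the algorithm.** We first choose the size of every output cluster. We then remove imbalances by exchanges between two clusters at a time. Small clusters are reconciled first, so that large clusters do not pay for their imbalance.

**Key definitions.** Let $N$ be the greatest common divisor of all group sizes. Put $p_c=|c|/N$ and $P=n/N$. The numbers $p_c$ have no common divisor, so $S$ is fair exactly when there is an integer $t$ with $|S\cap c|=tp_c$ for all groups $c$. We call $t$ the *level* of $S$, and note that $|S|=tP$.

Add $N$ empty clusters to $\mathcal D$, obtaining $D_1,\dots,D_r$. For integers $t_i\ge0$ with $\sum_it_i=N$, define

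$$w_i=|D_i|+t_iP,\qquad E_i=\sum_c\big||D_i\cap c|-t_ip_c\big|,\qquad \Phi=\sum_iw_iE_i .$$

The algorithm maintains a partition $X_1,\dots,X_r$ of $V$, with empty parts allowed. Put $e_i(c)=|X_i\cap c|-t_ip_c$, so that $\sum_ie_i(c)=0$ for every $c$. The *imbalance* is $\sum_{i,c}|e_i(c)|$. Indices $i,j$ *conflict* if $e_i(c)>0>e_j(c)$ for some $c$.

**Algorithm `fair-exchange`.**

1. Choose $t_1,\dots,t_r$ to minimize $\Phi$. The $i$th term depends only on $t_i$, so dynamic programming applies.
2. Renumber so that $w_1\le\dots\le w_r$, and set $X_i=D_i$.
3. For $s=1,\dots,r$, run *phase $s$*: while some $i,j\le s$ conflict, apply the exchange of Lemma 3 to them.
4. Output the nonempty $X_i$.

**Lemma 2.** *The minimum of $\Phi$ is at most $16\,\mathrm{opt}$.*

*Proof.* Let $\mathcal F$ be a closest fair clustering. Call $D\in\mathcal D$ and $F\in\mathcal F$ *partners* if $|D\cap F|>\frac12\max(|D|,|F|)$. Each cluster has at most one partner. Assign the level of each $F$ to its partner, or to a separate empty cluster if it has none. All other $t_i$ are zero.

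Every point lies in two groups. So a pair of partners contributes to $\Phi$ at most
$$(|D|+|F|)\cdot2|D\triangle F|\le8|D\cap F|\,|D\triangle F|.$$
Charge this evenly to the points of $D\cap F$. A cluster $S$ of either clustering that has no partner contributes $2|S|^2$. Charge this evenly to the points of $S$.

If $\mathcal D(x)$ and $\mathcal F(x)$ are partners, then $x$ is charged at most $8|\mathcal D(x)\triangle\mathcal F(x)|$. Otherwise let $\mu=\max(|\mathcal D(x)|,|\mathcal F(x)|)$. Then $x$ is charged at most $4\mu$, while $|\mathcal D(x)\triangle\mathcal F(x)|\ge\mu/2$, so the same bound holds. Now apply (1). ∎

**Lemma 3.** *If $i,j$ conflict, then in polynomial time one can move at most $\kappa$ points from $X_i$ to $X_j$, and at most $\kappa$ from $X_j$ to $X_i$, so that the imbalance drops by at least $2$.*

*Proof.* Let $e_i(c)>0>e_j(c)$, which implies $t_j>0$. By symmetry, assume that $c$ belongs to the first attribute.

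Form a directed multigraph whose vertices are the groups. A point of $X_i$ is an arc of weight $t_j$ from its first group to its second. A point of $X_j$ is an arc of weight $t_i$ from its second group to its first. The out-weight minus the in-weight of a group $g$ equals
$$\pm\big(t_je_i(g)-t_ie_j(g)\big),$$
with the plus sign for the first attribute. This quantity is positive at $c$. No arc leaves the set of vertices reachable from $c$, so the quantity is negative at some reachable $g\ne c$.

Take a simple path from $c$ to $g$ and move each of its points to the other cluster. The path alternates between $X_i$ and $X_j$. Each kind of arc therefore forms a matching, of size at most $\kappa$. The counts at inner vertices do not change. At $c$, both $|e_i|$ and $|e_j|$ drop by one. At $g$ there are two cases.

- If $g$ belongs to the second attribute, then $e_i(g)$ falls by one and $e_j(g)$ rises by one. Before the move $t_je_i(g)>t_ie_j(g)$, so $e_i(g)>0$ or $e_j(g)<0$.
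- If $g$ belongs to the first attribute, then $e_i(g)$ rises by one and $e_j(g)$ falls by one. Before the move $t_je_i(g)<t_ie_j(g)$, so $e_i(g)<0$ or $e_j(g)>0$.

In both cases $|e_i(g)|+|e_j(g)|$ does not increase. ∎

*Proof of Theorem 2.* The initial imbalance is at most $4n$, so the running time is polynomial. At the end there is no conflict. Since $\sum_ie_i(c)=0$, all $e_i(c)$ then vanish. The output is therefore fair, with $|X_i|=t_iP$.

When phase $s$ begins, $X_s,\dots,X_r$ are untouched and no two earlier indices conflict. For each $c$ we then have
$$\sum_{i<s}|e_i(c)|=\Big|\sum_{i<s}e_i(c)\Big|=\Big|\sum_{i\ge s}e_i(c)\Big|.$$
So the imbalance is at most $2\sum_{i\ge s}E_i$. If phase $i$ makes $a_i$ exchanges, Lemma 3 gives $\sum_{i\ge s}a_i\le\sum_{i\ge s}E_i$. Multiply this by $w_s-w_{s-1}\ge0$, where $w_0=0$, and sum over $s$. The result is $\sum_sw_sa_s\le\Phi$.

Suppose index $i$ takes part in $b_i$ exchanges. An exchange in phase $s$ involves two indices of weight at most $w_s$. Hence the distance of the output from $\mathcal D$ is at most
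$$\sum_i\big(|D_i\setminus X_i|\,|D_i|+|X_i\setminus D_i|\,|X_i|\big)\le\kappa\sum_ib_iw_i\le2\kappa\sum_sw_sa_s\le2\kappa\Phi .$$
Lemma 2 completes the proof. ∎

## 5 Hardness for One Attribute

**Theorem 3.** *There is $\varepsilon_0>0$ such that finding a $(1+\varepsilon_0)$-close fair clustering is NP-hard for one attribute with $k=O(\log n)$ equal groups. Under ETH, it cannot be done in time $2^{2^{o(k)}}n^{O(1)}$.*

We use the following gap version of bounded 3-dimensional matching.

**Fact (Petrank 1994).** *There are constants $b$ and $\eta>0$ for which the following problem is NP-hard. The input consists of disjoint $q$-element sets $U_1,U_2,U_3$ and $m$ triples in $U_1\times U_2\times U_3$, with each element $u$ in $\deg(u)\in[1,b]$ triples. Distinguish between*

- *YES: there are $q$ disjoint triples;*
- *NO: there are at most $(1-\eta)q$ disjoint triples.*

**Reduction from 3-dimensional matching.** Assume $q\ge2$ and let $\ell=\lceil2\ln q\rceil$. By Hoeffding's inequality, a Hamming ball of radius $\ell$ covers at most a fraction $e^{-\ell/2}\le1/q$ of $\{0,1\}^{4\ell}$. So a greedy search finds, in time $\mathrm{poly}(q)$, a set of $q$ words at pairwise distance at least $\ell$.

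There are $k=31\ell$ colors, divided into blocks. The blocks $A_0,A_1,A_2,A_3$ and $Q_1,Q_2,Q_3$ have $\ell$ colors each, and we write $Q_4=Q_1$. Each of the blocks $B_1,B_2,B_3$ is a copy of $[4\ell]\times\{0,1\}$.

Give the elements of $U_r$ distinct words. For $u\in U_r$, let $S_u\subseteq B_r$ be the set of (position, bit) pairs of its word. Then $|S_u|=4\ell$, and $|S_v\setminus S_u|\ge\ell$ for distinct $u,v\in U_r$.

Each input cluster has one point of each color listed for it.

- For each triple $(u_1,u_2,u_3)$ there is a cluster of *kind* $0$, with colors $A_0\cup\bigcup_r(B_r\setminus S_{u_r})$. Its size is $13\ell$.
- For each $u\in U_r$ there are $\deg(u)$ clusters of kind $r$, each of size $6\ell$. One is *real* and has colors $A_r\cup S_u\cup Q_r$. The others are *spare* and have colors $A_r\cup S_u\cup Q_{r+1}$.

There are $m$ clusters of each kind, so each color of an $A$-block occurs $m$ times. A color of $Q_r$ occurs $q+(m-q)=m$ times. For $B_r$, pair the clusters of each $u\in U_r$ with the triples containing $u$; each of these $m$ pairs covers $B_r$ exactly once. So the instance is equi-proportion, with $n=mk$.

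For a fair clustering $\mathcal F$, equation (1) becomes
$$2\,\mathrm{dist}(\mathcal D,\mathcal F)=\tau+\sum_x\mathrm{exc}(x),$$
where
$$\tau=\sum_x\big(k-|\mathcal D(x)|\big)=684\,m\ell^2,\qquad \mathrm{exc}(x)=|\mathcal F(x)|-k+2|\mathcal D(x)\setminus\mathcal F(x)|\ge0 .$$

**Lemma 4.** *In a YES instance, $2\,\mathrm{opt}=\tau$.*

*Proof.* Merge the cluster of each triple in the perfect matching with the real clusters of its elements. Merge every other triple's cluster with one spare cluster of each of its elements. Each union contains every color once and no input cluster is split, so $\mathrm{exc}(x)=0$ for all $x$. ∎

**Lemma 5.** *In a NO instance, $2\,\mathrm{opt}\ge\big(1+\frac{\eta}{114b}\big)\tau$.*

*Proof.* Let $\mathcal F$ be fair. Say that $D\in\mathcal D$ is *settled in* $F\in\mathcal F$ if $|F|=k$ and $|D\setminus F|<\ell/2$. A cluster is settled in at most one $F$. Such an $F$ has one point of each color, so two clusters settled in it share fewer than $\ell$ colors.

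The $A$-blocks therefore allow at most one cluster of each kind to be settled in $F$. Call $F$ *full* if four clusters are settled in it. Because of the $B$-blocks, these four correspond to a triple and its own three elements. The three element clusters are all real or all spare. Otherwise, going around cyclically, some kind $r$ is spare and the next kind is real, and the two clusters share $Q_{r+1}$.

At most $m-q$ full clusters use spare clusters. Those that use real clusters give disjoint triples, so there are at most $(1-\eta)q$ of them. Thus at most $m-\eta q$ clusters are full. Since $|\mathcal F|\le m$, at most $3m+(m-\eta q)$ input clusters are settled. So at least $\eta q\ge\eta m/b$ are unsettled.

A point $x$ of an unsettled cluster has $|\mathcal F(x)|\ge2k$ or $|\mathcal D(x)\setminus\mathcal F(x)|\ge\ell/2$. Either way $\mathrm{exc}(x)\ge\ell$. Hence $\sum_x\mathrm{exc}(x)\ge6\ell^2\eta m/b=\tau\eta/(114b)$. ∎

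*Proof of Theorem 3.* Take any positive $\varepsilon_0<\eta/(114b)$ and apply Lemmas 4 and 5. The composed reduction maps a 3-SAT formula of size $s$ to an instance with $n=s^{O(1)}$ and $k=O(\log s)$. An algorithm with the stated running time would thus decide 3-SAT in time $2^{s^{o(1)}}$, contradicting ETH. ∎

## 6 Hardness for Two Attributes

**Theorem 4.** *Consider two attributes in which every group has three points, and inputs with three clusters. For every $\varepsilon>0$, finding a $k^{1-\varepsilon}$-close fair clustering is NP-hard. Under ETH, no polynomial-time algorithm achieves a factor $o(k/\log^2k)$.*

Here $n=3k$, so the trivial factor $n$ is also essentially optimal.

We view the points as the edges of a cubic bipartite multigraph with $k$ vertices on each side. The two attributes of an edge are its two endpoints, and the fair sets are the regular spanning subgraphs. A *labeling* assigns $0$, $1$ or $2$ to each edge so that every vertex sees all three labels.

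**Lemma 6.** *From a monotone formula with $m$ clauses one can build a cubic bipartite multigraph $G$ with $7m$ vertices on each side, in which $12m$ edges $e$ carry a forbidden label $f(e)$. Each of the three labels is forbidden on some edge. The graph has a labeling that avoids the forbidden labels if and only if the formula is a YES instance of NAE-SAT.*

*Proof.* For each of the $3m$ occurrences $o$, create vertices $u_o,u'_o,w_o,w'_o$. For each clause $C$, create $v_C,v'_C$. Let $o^+$ be the cyclically next occurrence of the same variable. For an occurrence $o$ in $C$, add the edges

- $u_ou'_o$, with $2$ forbidden;
- $u'_ou_{o^+}$, with $1$ forbidden;
- the *signals* $u_ow_o$ and $u'_ow'_o$, with $0$ forbidden;
- $w_ow'_o$, $w_ov_C$ and $w'_ov'_C$, with nothing forbidden.

The graph is cubic, and the vertices $u_o,w'_o,v_C$ form one side.

Each $u_o$ and $u'_o$ meets one edge from each of the first three items. In that order, their labels must be $(0,2,1)$ or $(1,0,2)$. The two patterns differ in every position, so neighbors on a variable's cycle use the same pattern. Hence all signals of a variable carry one label, $1$ or $2$, which we take as its value. If all three entries of $C$ had the same value, that label could not appear at $v_C$.

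Conversely, take a not-all-equal assignment with values in $\{1,2\}$, and label the cycles and signals accordingly. In each clause $C$, choose an occurrence of value $1$ and an occurrence of value $2$. Label the edges $w_ov_C$ and $w'_ov'_C$ with $2$ for the first, with $1$ for the second, and with $0$ for the remaining occurrence. The vertices $w_o$ and $w'_o$ now miss the same label, which we give to $w_ow'_o$. ∎

**Reduction from NAE-SAT.** We replace each prohibition by a long structure that is expensive to relabel. To *stretch* an edge $ab$ by $L$, replace it by a path
$$a,\ b_1,\ a_1,\ \dots,\ b_{L-1},\ a_{L-1},\ b$$
in which each edge $b_ia_i$ is doubled. The graph stays cubic and bipartite. In any labeling, the two single edges next to a double edge agree. So all $L$ single edges have the same label, and together they act like the original edge.

Fix $L\ge3$. For each edge $e$ with a forbidden label, first stretch $e$ by $2$. Then stretch one of the two new parallel edges by $L$. The $3L-2$ edges produced by the second stretch form the *anchor* of $e$. If the single edges of the anchor have label $f(e)$, then $e$ can take exactly the other two labels. Hence the resulting graph $G'$ has the following property.

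> (∗) The formula is a YES instance if and only if $G'$ has a labeling in which, for every $e$, the single edges of the anchor of $e$ have label $f(e)$.

The graph $G'$ has $k=7m+12mL\le15mL$ vertices on each side. It has $9m+3\cdot12m=45m$ edges outside the anchors.

The input clustering is $\mathcal D=\{D_0,D_1,D_2\}$. The single edges of the anchor of $e$ go to $D_{f(e)}$. Each double edge of that anchor gives one edge to each of the other two clusters. All edges outside anchors go to $D_0$. Every input cluster has at least $12m(L-1)\ge k/2$ points.

**Lemma 7.** *In a YES instance, $\mathrm{opt}\le135mk$.*

*Proof.* The label classes in (∗) are perfect matchings, so they form a fair clustering. After swapping parallel edges where necessary, it agrees with $\mathcal D$ on all anchors. So at most $45m$ points move, each costing at most $n=3k$. ∎

**Lemma 8.** *In a NO instance, $\mathrm{opt}\ge Lk/4$.*

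*Proof.* Suppose $\mathcal F$ is fair and $\mathrm{dist}(\mathcal D,\mathcal F)<Lk/4$. Call a point $x$ *stable* if $|\mathcal D(x)\triangle\mathcal F(x)|<k/2$. By (1), fewer than $L$ points are unstable. So every anchor has a stable single edge.

Within either clustering, two distinct clusters have a symmetric difference of size at least $k$. By the triangle inequality, stable points $x,y$ therefore satisfy
$$\mathcal D(x)=\mathcal D(y)\iff\mathcal F(x)=\mathcal F(y).$$

Each label is forbidden somewhere, so each $D_j$ contains a stable point. Thus there are distinct $F_0,F_1,F_2\in\mathcal F$ such that $F_j$ contains all stable points of $D_j$. Since $n=3k$, these are three perfect matchings that cover $G'$, and they define a labeling. In it, one single edge of the anchor of $e$ has label $f(e)$, and hence all of them do. This contradicts (∗). ∎

*Proof of Theorem 4.* The ratio between the bounds of Lemmas 8 and 7 is
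$$\frac{L}{540m}\ge\frac{k}{8100m^2}.$$
For $L=(100m)^{\lceil2/\varepsilon\rceil}$, the reduction is polynomial and this ratio exceeds $k^{1-\varepsilon}$.

Now suppose a polynomial-time algorithm has factor $o(k/\log^2k)$. Fix $\delta>0$ and take $L=\lceil2^{\delta m}\rceil+2$. Then $\log_2k\ge\delta m$, so for large $m$ the factor is below $k/(8100m^2)$. The algorithm thus decides NAE-SAT in time $2^{O(\delta m)}\mathrm{poly}(m)$. For small $\delta$ this contradicts ETH. ∎

## 7 Hardness for Three Attributes

**Theorem 5.** *Fix $d\ge3$, and consider equi-proportion instances with two input clusters. For all constants $a,\varepsilon>0$, finding a $k^a$-close or an $n^{1-\varepsilon}$-close fair clustering is NP-hard. Under ETH, no polynomial-time algorithm achieves a factor $2^{o(k)}$.*

Attributes can be repeated, so we take $d=3$. Points are now copies of hyperedges of a 3-partite hypergraph. A set of points is described by its *load*, the number of copies of each hyperedge that it contains. It is fair exactly when its load is *$t$-regular* for some $t$, meaning that every vertex has total load $t$.

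The anchors of Section 6 needed $\Theta(L)$ groups each to create a gap proportional to $L$. With three attributes we can double numbers, and $O(h)$ additional groups create a gap of order $2^h$.

**Encoding linear systems.** Consider unknowns $t,\xi_1,\xi_2,\dots$. A *literal* is $\xi_j$ (positive) or $t-\xi_j$ (negative). A *system* is a list of equations, each stating that a nonempty sum of literals equals $t$. We assume that every $\xi_j$ occurs. An integer vector $(t,\xi)$ is *admissible* if $0\le\xi_j\le t$ for all $j$.

**Lemma 9.** *From a system with $s$ occurrences of literals, one can build a 3-partite hypergraph with $7s$ hyperedges and $k\le4s$ vertices in each part, and a linear map $y$, with the following properties.*

1. *Every coordinate of $y(t,\xi)$ is a literal. For admissible $(t,\xi)$, the vector $y(t,\xi)$ is a load of total size at least $3st$.*
2. *If $(t,\xi)$ is an admissible solution, then $y(t,\xi)$ is $t$-regular.*
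3. *If some load is $t$-regular, then the system has an admissible solution with this $t$.*

*Proof.* For each occurrence $o$, create $\alpha_o$ in part 1, $\beta_o$ in part 2 and $\sigma_o$ in part 3. For each equation, create one further vertex in part 3. Let $o^+$ be the cyclically next occurrence of the same unknown.

The occurrence $o$ has a *positive* hyperedge containing $\alpha_o,\beta_o$ and a *negative* hyperedge containing $\alpha_{o^+},\beta_o$. The one whose sign agrees with the literal $o$ is completed by the vertex of the equation containing $o$. The other is completed by $\sigma_o$.

Take three copies of this hypergraph, with the parts shifted cyclically by $0$, $1$ and $2$. For each $o$, add a *slack* hyperedge on the three copies of $\sigma_o$. Each part now has $3s$ vertices plus one per equation.

In all three copies, $y$ gives load $\xi_j$ to the positive hyperedges of $\xi_j$ and load $t-\xi_j$ to its negative hyperedges. It gives the slack hyperedge of $o$ the value of the literal $o$. Property 1 follows. Every copy of $\alpha_o$, $\beta_o$ and $\sigma_o$ has total load $t$, and an equation's vertex has total load equal to the sum of its literals. This gives property 2.

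For property 3, restrict a $t$-regular load to the first copy. Comparing $\beta_o$ with $\alpha_{o^+}$ shows that the positive hyperedges of $o$ and $o^+$ have equal loads. So all positive hyperedges of an unknown have a common load $\xi_j\in[0,t]$, and its negative hyperedges have load $t-\xi_j$. The equation vertices then enforce the equations. ∎

**Reduction from 1-in-3-SAT.** Fix $h\ge1$ and put $M=2^h$. Besides $t$, the unknowns are $z_0,\dots,z_h$ and the variables $x_j$ of the formula. The equations are

$$z_i+z_i+(t-z_{i+1})=t\quad(0\le i<h),\qquad z_h=t,$$
$$x_{j_1}+x_{j_2}+x_{j_3}+(t-z_0)=t\quad\text{for each clause }(x_{j_1},x_{j_2},x_{j_3}).$$

They say that $z_i=2^iz_0$, that $t=Mz_0$, and that every clause sums to $z_0$. Apply Lemma 9, with $s=3h+4m+1$. Write $y[z,x]$ for the value of $y$ at $z_i=2^iz$ and $t=Mz$, with the formula's variables set to $x$.

The point set $V$ has load $y[3,\mathbf 1]$. This load is $3M$-regular, so the instance is equi-proportion with $n=3Mk\le12sM$. By linearity, $V$ splits into a cluster $D_1$ with load $y[1,\mathbf 0]$ and a cluster $D_2$ with load $y[2,\mathbf 1]$. These form the input clustering. By Lemma 9(1), $|D_1|\ge3sM$ and $|D_2|\ge6sM\ge n/2$.

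**Lemma 10.** *In a YES instance, $\mathrm{opt}\le7sn$.*

*Proof.* Let $x^*$ be a satisfying $0/1$ assignment. The loads $y[1,x^*]$ and $y[2,\mathbf 1-x^*]$ are regular and sum to the load of $V$. The first differs from $y[1,\mathbf 0]$ by at most one on each of the $7s$ hyperedges. So moving at most $7s$ points makes the clustering fair. ∎

**Lemma 11.** *In a NO instance, $\mathrm{opt}\ge3sMn/2$.*

*Proof.* By Lemma 9(3), every fair cluster is $t$-regular for a positive multiple $t$ of $M$. These values sum to $3M$. If there were two or more clusters, one of them would have $t=M$. It would give a nonnegative integer solution with $z_0=1$, which is a satisfying assignment. So $\{V\}$ is the only fair clustering, and $\mathrm{opt}=|D_1||D_2|$. ∎

*Proof of Theorem 5.* The ratio between the two bounds is $3M/14>M/5$. The instance has $k=O(m+h)$ and $n=3Mk$. For large $m$ we make the following choices.

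- For $h=\lceil(a+1)\log_2m\rceil$, the reduction is polynomial and $k^a<M/5$.
- For $h=\lceil(2/\varepsilon)\log_2m\rceil$, it is polynomial and $n^{1-\varepsilon}\le3kM/m^2<M/5$.
- For $h=\lceil\delta m\rceil$ with $\delta>0$ fixed, any factor $2^{o(k)}$ is below $M/5$. A polynomial-time algorithm with this factor would decide 1-in-3-SAT in time $2^{O(\delta m)}\mathrm{poly}(m)$. For small $\delta$ this contradicts ETH. ∎

## 8 Implication to Fair Correlation and Consensus Clustering

In *fair correlation clustering*, every pair of points is marked $+$ or $-$. We seek a fair clustering that minimizes the number of separated $+$ pairs plus joined $-$ pairs. In *fair consensus clustering*, we are given clusterings $\mathcal C_1,\dots,\mathcal C_m$. We seek a fair $\mathcal F$ that minimizes a fixed $\ell_p$-norm of the vector $(\mathrm{dist}(\mathcal C_i,\mathcal F))_i$.

**Theorem 6.** *The lower bounds of Theorems 3–5 hold for fair correlation clustering, even if the $+$ pairs form disjoint cliques. They also hold for fair consensus clustering, even with one input. Up to constant factors, the upper bounds of Theorems 1 and 2 hold for both problems.*

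*Proof.* Both special cases are exactly closest fair clustering. For the upper bounds we repeat the triangle-inequality arguments of Chakraborty et al. (2025, 2026a), which do not depend on the notion of fairness. Let $\mathcal F^*$ be an optimal fair solution.

For correlation clustering, compute a $4$-approximate unconstrained clustering $\mathcal D$ (Charikar et al. 2005), and a fair clustering $\mathcal F$ that is $\gamma$-close to it. Then
$$\mathrm{cost}(\mathcal F)\le\mathrm{cost}(\mathcal D)+\gamma\,\mathrm{dist}(\mathcal D,\mathcal F^*)\le(4+5\gamma)\,\mathrm{cost}(\mathcal F^*).$$

For consensus clustering, compute a $\gamma$-close fair clustering $\mathcal F_j$ for each $\mathcal C_j$ and return the best one. If $\mathcal C_j$ is the input nearest to $\mathcal F^*$, then for every $i$,
$$\mathrm{dist}(\mathcal C_i,\mathcal F_j)\le\mathrm{dist}(\mathcal C_i,\mathcal F^*)+(1+\gamma)\,\mathrm{dist}(\mathcal C_j,\mathcal F^*)\le(2+\gamma)\,\mathrm{dist}(\mathcal C_i,\mathcal F^*).\qquad∎$$

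## 9 Conclusion

The best approximation factor for closest fair clustering is a constant above $1$ for one attribute, and essentially linear in the number of groups for two. For three or more attributes with equal groups it is exponential. Polynomial guarantees like those of Chakraborty et al. (2026a) therefore extend to two attributes and no further.

We have not determined the optimal constant for one attribute, and a gap of $\log^2k$ remains for two. For three or more attributes with arbitrary proportions, our lower bounds apply but our only upper bound is $n$. It would also be interesting to obtain Theorem 2 in near-linear time.

## References

- Balinski, M., and Demange, G. 1989. An axiomatic approach to proportionality between matrices. *Math. Oper. Res.* 14.
- Bandyapadhyay, S., Chlamtáč, E., Friggstad, Z., Jamshidian, M., Makarychev, Y., and Vakilian, A. 2024. A polynomial-time approximation for pairwise fair $k$-median clustering. arXiv:2405.10378.
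- Bansal, N., Oosterwijk, T., Vredeveld, T., and van der Zwaan, R. 2016. Approximating vector scheduling: almost matching upper and lower bounds. *Algorithmica* 76.
- Bera, S., Chakrabarty, D., Flores, N., and Negahbani, M. 2019. Fair algorithms for clustering. *NeurIPS*.
- Bonizzoni, P., Della Vedova, G., Dondi, R., and Jiang, T. 2008. On the approximation of correlation clustering and consensus clustering. *J. Comput. Syst. Sci.* 74.
- Cembrano, J., Correa, J., and Verdugo, V. 2022. Multidimensional political apportionment. *PNAS* 119.
- Chakraborty, D., Chatterjee, K., Das, D., Nguyen, T. L., and Nobahari, R. 2025. Towards fair representation: clustering and consensus. *COLT*. arXiv:2506.08673.
- Chakraborty, D., Chatterjee, K., Das, D., and Nguyen, T.-L. 2026a. Generalizing fair clustering to multiple groups: algorithms and applications. *AAAI*. arXiv:2511.11539.
- Chakraborty, D., Chatterjee, K., Das, D., and Nguyen, T.-L. 2026b. A generic framework for fair consensus clustering in streams. *AAMAS*. arXiv:2602.11500.
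- Charikar, M., Guruswami, V., and Wirth, A. 2005. Clustering with qualitative information. *J. Comput. Syst. Sci.* 71.
- Chatterjee, K. 2026. *Creating Robust and Fair Graph Structures for Connectivity and Clustering*. PhD thesis. arXiv:2605.20897.
- Chierichetti, F., Kumar, R., Lattanzi, S., and Vassilvitskii, S. 2017. Fair clustering through fairlets. *NeurIPS*.
- De Loera, J., and Onn, S. 2006. All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.* 17.
- de Werra, D. 1971. Balanced schedules. *INFOR* 9.
- Fiala, J. 2003. NP completeness of the edge precoloring extension problem on bipartite graphs. *J. Graph Theory* 43.
- Garey, M., and Johnson, D. 1979. *Computers and Intractability*. Freeman.
- Impagliazzo, R., Paturi, R., and Zane, F. 2001. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63.
- Kann, V. 1991. Maximum bounded 3-dimensional matching is MAX SNP-complete. *Inf. Process. Lett.* 37.
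- Lang, J., and Skowron, P. 2015. Multi-attribute proportional representation. arXiv:1509.03389.
- Petrank, E. 1994. The hardness of approximation: gap location. *Comput. Complexity* 4.
- Schaefer, T. 1978. The complexity of satisfiability problems. *STOC*.
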